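\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\title{Coloring Fast with One-Bit Broadcasts and Random Identifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an $O(\log^3\log n)$-round randomized algorithm for $(\Delta+1)$-coloring in which each node broadcasts \emph{a single bit} per round. It assumes that nodes have random $O(\log n)$-bit identifiers known to their neighbors, and it uses unrestricted local computation. The round complexity equals that of the broadcast algorithm of Flin et al.\ [SPAA'23], whose messages have $\Theta(\log n)$ bits. When $\Delta=n^{\Omega(1)}$, the entire transmission of a node is exponentially shorter than its color. By a recent lower bound of Balliu et al., the worst-case complexity in this model is $(\log\log n)^{\Theta(1)}$.

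Two consequences need no random identifiers. The one-bit broadcast congested clique can $(\Delta+1)$-color in $O(\log^3\log n)$ rounds; to our knowledge, no $o(\log n)$ bound was known. An anonymous network with $B$-bit broadcasts can do so in $O(\log n/B+\log^3\log n)$ rounds, which is optimal in the worst case for every $B\le\log n/\log^3\log n$.
\end{abstract}

\section{Introduction}

\noindent\textbf{The coloring problem and its communication cost.}
In $(\Delta+1)$-coloring, the nodes of an $n$-node network of maximum degree at most $\Delta$ choose colors from $\{1,\dots,\Delta+1\}$ so that adjacent nodes choose differently. A coloring is the usual way to schedule access to a shared medium. It is therefore computed before any schedule exists, when transmissions are expensive, and one would like each node to transmit as little as possible.

\paragraph{Distributed models.}
Nodes communicate in synchronous rounds. In LOCAL \cite{Lin92}, messages are unbounded. In CONGEST, a node sends a separate $O(\log n)$-bit message to each neighbor. In BCONGEST, all these messages must be equal. We study the \emph{one-bit broadcast model}: in every round, each node sends one bit, the same to all neighbors, and a receiver knows on which port each bit arrives. Nodes know $n$ and $\Delta$, and local computation is unrestricted.

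\paragraph{Distributed coloring.}
Random color trials take $O(\log n)$ rounds \cite{Joh99}. A long line of work brought this down to $O(\log^3\log n)$ in LOCAL and CONGEST \cite{BEPS16,HSS18,CLP20,GK21,HNT22}. Flin, Ghaffari, Halld\'orsson, Kuhn and Nolin \cite{FGH23} obtained the same bound in BCONGEST, and set the broader goal of finding how little power fast coloring needs from the model.

Measured in bits, these algorithms all remain at $\Omega(\log n)$ per node. One reason is mundane: two adjacent nodes that know nothing about each other need that many bits to tell themselves apart with high probability. This cost is paid once, by an introduction that does not depend on the graph. The other reason looks essential: a color has $\log\Delta$ bits, and a node must avoid the colors of all its neighbors. We ask:
\begin{quote}
\emph{Once neighbors have been introduced, can they compute a $(\Delta+1)$-coloring while each node broadcasts only $\mathrm{poly}(\log\log n)$ bits in total?}
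\end{quote}
We know of no earlier $o(\log n)$ bound for general graphs, even with shared randomness.

\subsection{Our Results}

We say that the network has \emph{tags} if every node holds an independent, uniformly random string of $\Theta(\log n)$ bits and initially knows the strings of its neighbors. The graph is fixed before the tags are drawn.

\begin{theorem}\label{thm:main}
In the one-bit broadcast model with tags, every $n$-node graph of maximum degree at most $\Delta$ can be $(\Delta+1)$-colored in $O(\log^3\log n)$ rounds with high probability. If $\Delta\ge\log^{64}n$, then $O(\log^2\log n)$ rounds suffice.
\end{theorem}

Balliu et al.\ \cite{BBD26} proved that randomized $(\Delta+1)$-coloring needs $\Omega(\sqrt{\log\log n/\log\log\log n})$ rounds of LOCAL for the worst $\Delta$. Tags can be exchanged in one LOCAL round, so the first bound of Theorem~\ref{thm:main} is optimal up to its exponent.

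\paragraph{Standard models.}
In the \emph{broadcast congested clique}, or shared blackboard model \cite{DKO14}, the nodes are numbered $1,\dots,n$, each knows its neighbors in the input graph, and every message is heard by everyone.

\begin{theorem}\label{thm:bcc}
The bounds of Theorem~\ref{thm:main} hold without tags in
\begin{enumerate}
\item[(a)] the one-bit broadcast model with shared randomness, when nodes have arbitrary unique identifiers known to their neighbors, and
\item[(b)] the broadcast congested clique with one-bit messages and private randomness.
\end{enumerate}
\end{theorem}

When nodes start with no knowledge of their neighbors, the introduction dominates the cost.

\begin{theorem}\label{thm:anon}
In anonymous networks with private randomness and $B$-bit broadcasts, $(\Delta+1)$-coloring takes $O(\log n/B+\log^3\log n)$ rounds with high probability, and each node broadcasts $O(\log n)$ bits in total. For $1\le\Delta\le n^{0.99}$, failure probability $1/n$ requires $\Omega(\log n/B)$ rounds.
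\end{theorem}

For $B=\Theta(\log n)$, this recovers the $O(\log^3\log n)$ bound of \cite{FGH23}, with every message after the first reduced to one bit. We do not recover their $O(\log^*n)$ bound for large degrees or their small-memory variant. Our nodes use exhaustive search, and we have not optimized the exponent $64$.

\subsection{Technical Contributions}

\subsubsection{Previous Algorithms \& Challenges}

Fast algorithms split the graph into sparse nodes and \emph{almost-cliques} \cite{Ree98,HSS18}. They compare neighborhoods through long fingerprints and name each almost-clique by an identifier. Short labels will not do, as a node may be adjacent to $n^{\Omega(1)}$ almost-cliques.
\begin{quote}
\emph{Challenge 1: How does a node find its almost-clique when no identifier or fingerprint fits in its whole transmission?}
\end{quote}

A node can announce a color cheaply by its position in a short random list determined by its tag. For the last uncolored nodes of an almost-clique, such a list is unlikely to contain a free color. The synchronized color trial of \cite{FGH23} avoids lists, but its colors take $\log\Delta$ bits to announce to outside neighbors. Coloring from the lists is a matching problem. For polylogarithmic lists, it takes $\Omega(\log\Delta/\log\log n)$ rounds if nodes talk only along edges whose lists intersect \cite{FGH24}. A leader could solve it centrally, as in \cite{HJ26}, but would have to send $\Omega(\Delta)$ bits to report the solution.
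\begin{quote}
\emph{Challenge 2: How can an almost-clique agree on a matching that no member can transmit?}
\end{quote}

Finally, low-degree graphs are finished by the deterministic algorithm of Ghaffari and Kuhn \cite{GK21}. It has $O(\log\Delta)$-bit messages and already uses our entire round budget.
\begin{quote}
\emph{Challenge 3: Can deterministic rounding run on one-bit broadcasts with no slowdown?}
\end{quote}

\subsubsection{Our Algorithm}

\paragraph{Sharing records with one bit.}
A node sends one bit per round but hears up to $\Delta$. Suppose that each node has a \emph{record} of $\mathrm{poly}(\log n)$ bits known to its neighbors. Each node broadcasts one sparse random parity of the set of records it knows. In a very dense almost-clique these sets nearly coincide, so the bits form a noisy codeword for the set of records of the members. Every member can decode it exactly, including the records of its non-neighbors, without knowing beforehand who the members are (Lemma~\ref{lem:share}). Together with a one-bit density test, this gives the decomposition in $O(1)$ rounds.

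\paragraph{Coloring almost-cliques without a leader.}
Each dense node has several random lists. It announces the index of one that avoids everything its outside neighbors might use. This is a few-bit form of the \emph{palette isolation} of Halld\'orsson and Janfaza \cite{HJ26}. After sharing the selected lists and a few non-edges, all members hold the same instance and compute the same solution. Solvability follows the plan of Assadi, Chen and Khanna \cite{ACK19}: give equal colors to some non-adjacent pairs, then apply Hall's theorem.

\paragraph{Rounding with one bit.}
We follow \cite{GK21}, including its use of color space reduction \cite{Kuh20,BKM20}. We represent a fractional choice by a sequence of tokens known to all neighbors, and let a node keep either its odd or its even positions. A rounding decision is then one bit, and the weights of the potential function can be read off the tokens.

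\subsection{Related Work}

\paragraph{Rounds and bits.}
In LOCAL, the round complexity has since improved to $\widetilde O(\log^{5/3}\log n)$ \cite{GG24}. Kothapalli et al.\ \cite{KOSS06} studied coloring with one-bit messages. They showed that unoriented anonymous rings need $\Omega(\log n)$ rounds, and the lower bound in Theorem~\ref{thm:anon} is a folklore argument of that kind.

\paragraph{Total communication.}
Pai et al.\ \cite{PPPR21}, Flin et al.\ \cite{FGH24}, and Halld\'orsson and Janfaza \cite{HJ26} use shared randomness and neighbor identifiers to reduce the number of point-to-point messages. The last work is the closest to ours. It takes $O(\log^3\log n)$ rounds and $n\,\mathrm{poly}(\log n)$ bits in total, with $O(\log n)$-bit unicast messages and leaders that learn their almost-cliques. It charges for each edge a message crosses, while we charge for each broadcast, so neither result implies the other. With the edges split between two players, $O(n)$ bits suffice in expectation \cite{FM24}; thus a coloring can cost less than its description in that setting too.

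\paragraph{Parities.}
Estimating Hamming distance by biased random parities is due to Kushilevitz, Ostrovsky and Rabani \cite{KOR00}. Lemma~\ref{lem:share} is a form of set reconciliation \cite{MTZ03} in which no party need hold the target set.

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:alg} describes the algorithm and proves Theorem~\ref{thm:main}, deferring record sharing to Section~\ref{sec:share} and low degrees to Section~\ref{sec:low}. Section~\ref{sec:models} proves Theorems~\ref{thm:bcc} and~\ref{thm:anon}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We assume $1\le\Delta<n$. We write $N(v)$ for the neighborhood of $v$, $N[v]=N(v)\cup\{v\}$, $d(v)=|N(v)|$, and $[k]=\{1,\dots,k\}$. An \emph{anti-edge} is a pair of distinct non-adjacent nodes. The \emph{palette} $\Psi_v$ is the set of colors not held by neighbors of $v$. With high probability (w.h.p.) means with probability $1-n^{-c_0}$, for any desired constant $c_0\ge1$. For a sufficiently large constant $C=C(c_0)$, let
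\[
\lambda=\lceil C\log n\rceil,\qquad \alpha=\lambda^{-5},\qquad \eta=\alpha^2/200 .
\]
Thus $\lambda$ exceeds any absolute constant we need, and we may take union bounds over polynomially many events of probability $e^{-\Omega(\lambda)}$.

\subsection{Tags}

We describe the algorithm with \emph{long tags}, which are independent samples from an arbitrary finite distribution. They contain all the randomness used. Each step reads a fresh, independent part of the tag. The first part is a uniform $\lambda$-bit \emph{name}, and we condition on the names being distinct, which holds w.h.p. The following variant of Newman's argument \cite{New91} justifies long tags.

\begin{lemma}\label{lem:short}
An algorithm with long tags that fails with probability at most $\delta=n^{-c_0}$ on every graph can be run with $O(\log n)$-bit tags, in the same number of rounds, with failure probability at most $3\delta$.
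\end{lemma}

\begin{proof}
Draw a table of $M$ independent long tags, where $M$ is the least power of two above $n^{2c_0+6}$. For a port-numbered graph $G$, let $X_G$ be the failure probability when the nodes receive uniformly random distinct positions of the table. Then $\E X_G\le\delta$, and changing one entry changes $X_G$ by at most $n/M$. By the bounded differences inequality,
\[
\Pr[X_G>2\delta]\le e^{-2\delta^2M/n^2}\le e^{-2n^4}.
\]
There are at most $2^{n^3}$ port-numbered graphs on $[n]$, so some table has $X_G\le2\delta$ for all $G$. Every node computes the first such table and reads short tags as positions in it. Two positions coincide with probability at most $n^2/M\le\delta$.
\end{proof}

\subsection{Sparse-Dense Decomposition}

Here we assume $\Delta\ge\lambda^{63}$. Let $\dist(u,v)=|N[u]\sd N[v]|$. This satisfies the triangle inequality and is at most $2\Delta$ for adjacent nodes. The \emph{dissimilarity} of $v$ is
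\[
\zeta_v=\frac1{\Delta^2}\Big(\Delta(\Delta-d(v))+\sum_{x\in N(v)}\dist(v,x)\Big).
\]
The next two lemmas adapt the usual decomposition \cite{Ree98,HSS18} to this quantity.

\begin{lemma}\label{lem:lip}
If $x\in N(v)$, then $\zeta_x\le\zeta_v+4\dist(v,x)/\Delta$.
\end{lemma}

\begin{proof}
Let $z=\dist(v,x)$. Every $y\in N(x)\cap N[v]$ has $\dist(x,y)\le z+\dist(v,y)$. The at most $z$ other neighbors of $x$ are at distance at most $2\Delta$ from $x$. Also $\Delta-d(x)\le\Delta-d(v)+z$. Summing gives $\zeta_x\Delta^2\le\zeta_v\Delta^2+4z\Delta$.
\end{proof}

\begin{lemma}\label{lem:clusters}
Any set $W$ of nodes of dissimilarity at most $\alpha$ has a partition into \emph{clusters} such that, for each cluster $K$ and each $u\in K$,
\begin{enumerate}
\item[(a)] $|K\setminus N[u]|\le2\alpha\Delta$,
\item[(b)] $u$ has at most $\alpha\Delta$ neighbors in $W\setminus K$, and
\item[(c)] every $x\in W$ with $\dist(u,x)\le\alpha\Delta$ lies in $K$.
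\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=\sqrt\alpha$, and call $x\in N(v)$ a friend of $v$ if $\dist(v,x)\le\rho\Delta$. Each $v\in W$ has at least $(1-\rho)\Delta$ friends, because $\zeta_v\le\rho^2$. If $u,v\in W$ have a common friend, then $\dist(u,v)\le2\rho\Delta$. Otherwise $|N(u)\cap N(v)|\le2\rho\Delta$, and so $\dist(u,v)\ge\Delta$. Since $4\rho<1$, being within distance $2\rho\Delta$ is an equivalence relation on $W$. Its classes are the clusters, and (c) follows.

Each neighbor of $u$ in $W\setminus K$ contributes at least $\Delta$ to $\zeta_u\Delta^2\le\alpha\Delta^2$, which gives (b). Each $y\in K\setminus N[u]$ is adjacent to at least $d(u)-2\rho\Delta\ge\Delta/2$ nodes $x\in N(u)$, and contributes $1$ to $\dist(u,x)$ for each of them. This gives (a).
\end{proof}

\subsection{Concentration Inequalities}

\begin{lemma}[Chernoff bounds; see \cite{Doe20}]\label{lem:chernoff}
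Let $X=\sum_iX_i$. If the $X_i\in[0,1]$ are independent and $\E X\le\nu$, then $\Pr[X\ge2\nu]\le e^{-\nu/3}$. If the $X_i$ are binary, $\Pr[X_i=1\mid X_1,\dots,X_{i-1}]\ge q_i$ always holds, and $\sum_iq_i\ge\nu$, then $\Pr[X\le\nu/2]\le e^{-\nu/8}$.
\end{lemma}

Twice, the bound $q_i$ will hold only while the history satisfies some condition. We then set $X_i=1$ once the condition is violated, and show separately that w.h.p.\ it never is.

\section{Algorithm and Analysis}\label{sec:alg}

\begin{algorithm}[High-level description]\label{alg:main}
If $\Delta<\lambda^{63}$, run the algorithm of Section~\ref{sec:low}. Otherwise:
\begin{enumerate}
\item \textbf{Setting up.} Split the nodes into sparse nodes and almost-cliques. Each member of an almost-clique learns the names of all its members.
\item \textbf{Sparse nodes.} Generate slack and run $O(\log\lambda)$ color trials, announcing colors by their positions in the tags.
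\item \textbf{Almost-cliques.} Each member selects lists that cannot cause an outside conflict. The members share their lists and all compute the same coloring.
\end{enumerate}
\end{algorithm}

In the three steps we assume $\Delta\ge\lambda^{63}$. Steps 1 and 3 rest on the following primitive, proved in Section~\ref{sec:share}. It does not require nodes to know their clusters.

\begin{lemma}[Record sharing]\label{lem:share}
Let $W$ be partitioned into clusters satisfying (a) and (b) of Lemma~\ref{lem:clusters}. Suppose that every node $v$ knows which nodes of $N[v]$ are in $W$. Suppose also that the nodes of $W$ have distinct $\lambda^3$-bit records, each known to its owner and the owner's neighbors. After one round, w.h.p., every node with at least $\Delta/2$ neighbors in its own cluster knows the set of records of that cluster.
\end{lemma}

\subsection{Step 1: Setting Up}

For a node $v$ of an almost-clique $K$, let $a_v=|K\setminus N[v]|$ and $e_v=|N(v)\setminus K|$.

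\begin{lemma}\label{lem:acd}
In $O(1)$ rounds, w.h.p., the nodes are partitioned into sparse nodes and almost-cliques as follows. Every sparse node has $\zeta_v>\eta$. For every almost-clique $K$ and $v\in K$,
\[
(1-\alpha)\Delta\le|K|\le\Delta+1+2\alpha\Delta,\qquad a_v\le2\alpha\Delta,\qquad e_v\le4\alpha\Delta,
\]
and $v$ has at most $\alpha\Delta$ neighbors in other almost-cliques. Every node knows which neighbors are sparse, and every $v\in K$ knows the names of the nodes of $K$.
\end{lemma}

\begin{proof}
The tag of $x$ specifies a set $S_x$ containing each possible name independently with probability $1/(2\Delta)$. Identifying nodes with their names, $x$ broadcasts the parity of $|S_x\cap N[x]|$. Each neighbor $v$ compares it with the parity of $|S_x\cap N[v]|$. For $z=\dist(v,x)\le2\Delta$, they differ with probability
\[
\tfrac12\big(1-(1-1/\Delta)^z\big)\in\big[z/(5\Delta),\,z/\Delta\big],
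\]
independently for different $x$. Let $Z_v$ be $\Delta-d(v)$ plus the number of disagreements that $v$ sees. Then $\zeta_v\Delta/5\le\E Z_v\le\zeta_v\Delta$. Node $v$ joins $W$ if $Z_v\le\alpha\Delta/10$, and announces whether it did. By Lemma~\ref{lem:chernoff}, w.h.p.\ $W$ contains all nodes with $\zeta_v\le\alpha/20$ and none with $\zeta_v>\alpha$.

Apply Lemma~\ref{lem:clusters} to $W$. The almost-cliques are the clusters of size at least $(1-\alpha)\Delta$, and all other nodes are sparse. The stated bounds follow from (a), (b) and $e_v\le\Delta-(|K|-1-a_v)$.

To compute this partition, run Lemma~\ref{lem:share} with names as records. A node of $W$ with fewer than $2\Delta/3$ neighbors in $W$ is sparse, by (a). Any other node of $W$ has at least $\Delta/2$ neighbors in its cluster, by (b). It therefore learns its cluster and the cluster's exact size. One more bit announces who is sparse.

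Finally, let $\zeta_v\le\eta$. Then $v\in W$, and at least $(1-\alpha/2)\Delta$ neighbors $x$ have $\dist(v,x)\le\alpha\Delta/100$. By Lemma~\ref{lem:lip} they have $\zeta_x\le\eta+\alpha/25\le\alpha/20$, so they lie in $W$. By (c) they lie in the cluster of $v$. Hence $v$ is not sparse.
\end{proof}

\subsection{Step 2: Sparse Nodes}

This step combines slack generation \cite{EPS15} with degree reduction \cite{BEPS16}. As in \cite{HJ26}, a node samples its palette by taking the first available entry of a random sequence known to its neighbors.

\begin{lemma}\label{lem:sparse}
In $O(\log^2\lambda)$ rounds, w.h.p., all sparse nodes are properly colored and their colors are known to all their neighbors.
\end{lemma}

\begin{proof}
Only sparse nodes act. Let $\hat d(v)$ be the number of uncolored sparse neighbors of $v$. The \emph{slack} $|\Psi_v|-\hat d(v)$ never decreases. Put $\xi=\eta/10$ and $\sigma=\xi^3/512$.

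\emph{Generating slack.} Each sparse node marks each color independently with probability $p=\xi/(8\Delta)$. It adopts its smallest marked color if no sparse neighbor marked that color. The marks are in the tags, so one bit announces the outcome. We claim that w.h.p.\ every sparse $v$ now has slack at least $\sigma\Delta$.

This is clear if $v$ has at most $(1-\xi)\Delta$ sparse neighbors, so suppose it has more. Let $f$ count the anti-edges in $N(v)$, and $f'$ those between sparse nodes. Then $f\le f'+\xi\Delta^2$. Since $\dist(v,x)=2|N[v]\setminus N[x]|+d(x)-d(v)$,
\[
10\xi\Delta^2<\zeta_v\Delta^2\le4f+2\Delta(\Delta-d(v))\le4f'+6\xi\Delta^2 .
\]
So $f'\ge\xi\Delta^2$.

Expose the marks in increasing order of color. Call $c$ a \emph{saving} if exactly two neighbors $u,w$ of $v$ mark it, they are non-adjacent, neither marked a smaller color, and no neighbor of $u$ or $w$ marks $c$. Then both adopt $c$, and $v$ gains a unit of slack. W.h.p.\ at most $\xi\Delta/2$ neighbors of $v$ ever mark a color. While this holds, at least $\xi\Delta^2/2$ of the $f'$ anti-edges have no marks at either end. The next color is then a saving with probability at least $(\xi\Delta^2/2)p^2(1-3\Delta p)\ge2\sigma$. Lemma~\ref{lem:chernoff} proves the claim.

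\emph{Reducing degrees.} Let $\ell=\lceil\lambda/\sigma\rceil$. In a trial, each uncolored sparse node is active with probability $1/4$. An active node reads a fresh sequence of $\ell$ uniform colors from its tag, and announces the position of the first one in its palette. Such an entry exists w.h.p., as $|\Psi_v|\ge\sigma\Delta$. Extending the sequence indefinitely for the analysis, we may treat the entry as uniform in $\Psi_v$. The node keeps it unless a neighbor of smaller name announced the same color, and reports the outcome. A trial takes $O(\log\lambda)$ rounds.

Expose the active set first. W.h.p.\ each sparse $u$ has at most $|\Psi_u|/2$ active neighbors, and each $v$ with $\hat d(v)\ge\lambda$ has at least $\hat d(v)/8$. Now expose the colors in increasing order of name. Each active node succeeds with conditional probability at least $1/2$. So w.h.p.\ every $\hat d(v)\ge\lambda$ shrinks by a factor $31/32$.

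Let $D=\sigma\Delta/(2\ell)$. Since $\sigma=\Theta(\lambda^{-30})$ and $\Delta\ge\lambda^{63}$, we have $D\ge\lambda$. After $O(\log(\Delta/D))=O(\log\lambda)$ trials, every sparse node has $\hat d(v)\le D$.

\emph{Finishing.} Each uncolored sparse node reads one more sequence of $\ell$ colors. It adopts the first entry that is in its palette and in no uncolored sparse neighbor's sequence, and announces the position. At least $\sigma\Delta-D\ell=\sigma\Delta/2$ colors qualify, so such an entry exists w.h.p. No conflict can arise.
\end{proof}

\subsection{Step 3: Almost-Cliques}

From now on, $\Psi_v$ is the palette after Step 2. Let $\pi=\lambda/\Delta$. A \emph{menu} is a triple of independent sets, each containing every color independently with probability $\pi$. The tag of $v$ holds $\lambda$ independent menus, and $U_v$ is the union of their $3\lambda$ sets. W.h.p.\ each of these sets has at most $3\lambda$ colors.

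For $v$ in an almost-clique, let $D_v$ be the union of $U_u$ over its neighbors $u$ in other almost-cliques. The \emph{allowed} colors of $v$ are $A_v=\Psi_v\setminus D_v$. Node $v$ knows this set, and
\begin{equation}\label{eq:allowed}
|[\Delta+1]\setminus A_v|\le4\alpha\Delta+9\lambda^2\alpha\Delta\le\beta\Delta,\qquad\text{where }\beta=10\lambda^{-3}.
\end{equation}

\begin{algorithm}[Coloring an almost-clique $K$]\label{alg:dense}\leavevmode
\begin{enumerate}
\item Each $v\in K$ announces the index of its first menu $(L^1_v,L^2_v,L^3_v)$ whose sets all lie in $A_v$.
\item The members share the records (name, selected menu). All now know $H_c=\{u\in K:c\in L^1_u\}$ for every color $c$.
\item If some $H_c$ contains both $v$ and a node outside $N[v]$, then $v$ takes the smallest such $c$ and \emph{points} to the first such node $u$ in order of name. It announces the rank of $c$ in $L^1_v$ and the rank of $u$ in $H_c$. The members share the records (name, announcement).
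\item Every member computes the lexicographically first assignment that gives each $v\in K$ a color of $L^1_v\cup L^2_v\cup L^3_v$, and gives two nodes the same color only if one points to the other. It adopts its own color.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:dense}
W.h.p., Algorithm~\ref{alg:dense} completes the coloring in $O(\log\lambda)$ rounds.
\end{lemma}

\begin{proof}
A node points only to a non-neighbor, so the assignment is proper inside $K$. The color of $v$ is allowed, so it differs from the color of every outside neighbor. By \eqref{eq:allowed}, a menu is rejected with probability at most $3\pi\beta\Delta\le1/2$, so w.h.p.\ every node selects one. The records fit in $\lambda^3$ bits, and Lemma~\ref{lem:share} applies with $W$ the union of the almost-cliques. It remains to bound $|H_c|$ and to show that the assignment exists.

\emph{Counting colors.} Let $k=|K|$, and let $f$ be the number of anti-edges in $K$. Set $m=0$ if $f\le k/8$, and $m=\lceil8f/k\rceil$ otherwise. Then $m\le9\alpha\Delta$. Since $\sum_va_v=2f$, the set $K^\circ=\{v\in K:a_v\le m\}$ has at least $3k/4$ nodes.

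Call a color \emph{rare} if it is in $\Psi_v$ for fewer than $k/10$ nodes $v\in K$, and \emph{common} otherwise. At most $\sum_ve_v/(0.9k)\le5\alpha\Delta$ colors are rare. Let $g$ be the number of common colors, and let
\[
t=\max\{0,\,k-m-g\}\le7\alpha\Delta .
\]
Every $v\in K^\circ$ has $|\Psi_v|\ge\Delta+1-e_v\ge k-a_v\ge k-m$. So we can fix a set $Q_v\subseteq\Psi_v$ of $t$ rare colors. None of these objects depends on the menus. We will color $m$ pairs with common colors, $t$ nodes with rare colors, and all other nodes with distinct common colors.

\emph{The effect of other almost-cliques.} We claim that w.h.p.
\begin{equation}\label{eq:iso}
|\{v\in K:c\in D_v\}|\le\frac k{100}\ \text{ for every color }c,\qquad\sum_{v\in K^\circ}|Q_v\cap D_v|\le\frac{tk}{10}.
\end{equation}
Count each pair $(v,c)$ once for every neighbor $u$ of $v$ in another almost-clique with $c\in U_u$. This bounds each left side by a weighted sum of the independent indicators of the events $c\in U_u$. Each indicator has mean at most $3\lambda^2/\Delta$, and weight at most $|N(u)\cap K|\le\alpha\Delta$. The total weights are at most $k\alpha\Delta$ and $tk\alpha\Delta$, so the means are at most $3k/\lambda^3$ and $3tk/\lambda^3$. Dividing by $\alpha\Delta$ and applying Lemma~\ref{lem:chernoff} gives \eqref{eq:iso}. (The second bound is trivial if $t=0$.)

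Fix all menus outside $K$, subject to \eqref{eq:allowed} and \eqref{eq:iso}. For the analysis, extend each sequence of menus in $K$ indefinitely. The events $c\in L^i_v$, for $v\in K$, $c\in A_v$ and $i\in[3]$, are then mutually independent with probability $\pi$. In particular, w.h.p.\ $|H_c|\le3\lambda$ for all $c$, so all announcements have $O(\log\lambda)$ bits.

\emph{Pairs, from $L^1$.} Suppose $m>0$, and put $\varphi=\Delta\pi^2f\ge\lambda^2/9$. Call $c$ \emph{useful} if it is common and is allowed at both ends of at least $f/2$ anti-edges. By \eqref{eq:allowed}, at most $4\beta\Delta$ colors fail the second condition. So at least $\Delta/2$ colors are useful.

Expose $H_1,H_2,\dots$ in order. A node is \emph{touched} by $c$ if it is an endpoint of an anti-edge inside $H_c$. Each $H_c$ contains an anti-edge with probability at most $\pi^2f$, independently, so w.h.p.\ at most $3\varphi$ of them do. Then at most $9\lambda\varphi$ nodes are ever touched. They meet at most $18\lambda\varphi\alpha\Delta=18f/\lambda^2\le f/4$ anti-edges.

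A useful color $c$ \emph{succeeds} if $H_c$ contains exactly one anti-edge and neither endpoint was touched before. A fixed anti-edge with $c$ allowed at both ends is the only one in $H_c$ with probability at least
\[
\pi^2(1-4\alpha\Delta\pi-\pi^2f)\ge\pi^2/2,
\]
where we used $f\le2\alpha\Delta^2$. Hence, while the touched nodes meet at most $f/4$ anti-edges, a useful color succeeds with probability at least $\pi^2f/8$. W.h.p.\ there are at least $\varphi/32\ge16f/k\ge m$ successes. The two endpoints in a success point to each other, and different successes have disjoint endpoints. Give $m$ of these pairs their colors.

\emph{Rare colors, from $L^2$.} Suppose $t>0$. Join each uncolored $v\in K^\circ$ to the colors of $Q_v\setminus D_v$. By \eqref{eq:iso}, this bipartite graph has at least $(3k/4-k/10-2m)t\ge0.6kt$ edges. Its nodes have degree at most $t$, and its colors have degree less than $k/10$.

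Build a matching by scanning the edges $(v,c)$ in a fixed order. Skip an edge if $v$ or $c$ is matched. Otherwise test whether $c\in L^2_v$, and add the edge if so. If the matching never reaches size $t$, at most $t(t+k/10)\le0.2kt$ edges are skipped. In that case the first $\lceil0.4kt\rceil$ tests have fewer than $t$ successes. The tests are independent with expected number of successes at least $\lambda t/3$, so this has probability $e^{-\Omega(\lambda)}$. Give $t$ matched nodes their rare colors.

\emph{The rest, from $L^3$.} There remain $k'=k-2m-t\ge0.99\Delta$ nodes and $g-m\ge k'$ unused common colors. Keep exactly $k'$ of these colors. Each remaining node is allowed all but $\beta\Delta\le k'/80$ of them. By \eqref{eq:iso}, each of them is allowed at $k/10-k/100-2m-t\ge k'/20$ or more remaining nodes.

Suppose the lists $L^3$ contain no perfect matching between these nodes and colors. By Hall's theorem there are nonempty sets $S$ of nodes and $T$ of colors, with $|S|+|T|=k'+1$, such that $L^3_v\cap T=\emptyset$ for all $v\in S$. Let $j=\min\{|S|,|T|\}$. Any such $S\times T$ contains at least $jk'/40$ allowed pairs:
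\begin{itemize}
\item If $|T|\ge k'/40$, each node is allowed half of $T$, which gives $|S||T|/2\ge jk'/4$ pairs.
\item Otherwise fewer than $k'/40$ nodes lie outside $S$, so each color of $T$ is allowed at $k'/40$ or more nodes of $S$.
\end{itemize}
There are at most $2n^{2j}$ choices of $(S,T)$ for each $j$. The failure probability is thus at most $\sum_{j\ge1}2n^{2j}e^{-\lambda j/50}=e^{-\Omega(\lambda)}$. The perfect matching completes the assignment.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If $\Delta\ge\lambda^{63}$, Lemmas~\ref{lem:acd}, \ref{lem:sparse} and~\ref{lem:dense} color the graph in $O(\log^2\log n)$ rounds. For large $n$, this covers all $\Delta\ge\log^{64}n$. If $\Delta<\lambda^{63}$, Lemma~\ref{lem:low} below colors it in $O(\log^3\log n)$ rounds. Every announcement is padded to a length fixed by $n$ and $\Delta$, so all nodes follow the same schedule. Lemma~\ref{lem:short} shortens the tags to $O(\log n)$ bits. \qed

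\section{Sharing Records with One Bit}\label{sec:share}

For a cluster $K$, let $R_K$ be the set of its records. For $x\in W$, let $R_x$ be the set of records of $N[x]\cap W$, which $x$ knows.

\begin{algorithm}[Record sharing]
Let $p=1/(100\alpha\Delta)$. The tag of $x$ specifies a fresh set $S_x$ containing each string of $\lambda^3$ bits independently with probability $p$.
\begin{enumerate}
\item Each $x\in W$ broadcasts the parity of $|S_x\cap R_x|$. We say that $x$ \emph{supports} a set $R$ of strings if this bit equals the parity of $|S_x\cap R|$.
\item Among all sets $R$ with $|R\sd R_u|\le3\alpha\Delta$, node $u$ outputs one with the most supporters in $N(u)\cap W$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:share}]
Fix a cluster $K$ and a node $u\in K$ with at least $\Delta/2$ neighbors in $K$. For $x\in K$, let $E_x=R_x\sd R_K$ be the error in the view of $x$. By (a) and (b), $|E_x|\le3\alpha\Delta$. In particular, $R_K$ is among the sets that $u$ considers.

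The errors are also spread out: \emph{every string lies in $E_x$ for at most $2\alpha\Delta$ nodes $x\in K$.} For the record of a node $y\in K$, this is (a) applied to $y$. For the record of $y\in W\setminus K$, it follows from (b) applied to $y$. Other strings lie in no $E_x$.

Fix a competitor $R\ne R_K$. Let $T=R\sd R_K$ and $t=|T|$, so $1\le t\le6\alpha\Delta$ and
\begin{equation}\label{eq:spread}
\sum_{x\in K}|T\cap E_x|\le2\alpha\Delta t .
\end{equation}
For $x\in N(u)\cap W$, let $Y_x$ indicate that $x$ supports $R_K$ but not $R$, and let $Z_x$ indicate the reverse. One of these occurs exactly when $|S_x\cap T|$ is odd.

A node $x\in K$ supports $R_K$ exactly when $|S_x\cap E_x|$ is even. So $Y_x=1$ if $S_x$ contains exactly one element of $T\cup E_x$ and that element is outside $E_x$. On the other hand, $Z_x=1$ requires $S_x$ to meet both $T$ and $E_x$. Therefore
\begin{align*}
\E Y_x&\ge p\,|T\setminus E_x|\,(1-p)^{9\alpha\Delta}\ge0.9\,p\,|T\setminus E_x|,\\
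\E Z_x&\le p\,|T\cap E_x|+p^2t\,|E_x|\le p\,|T\cap E_x|+0.03\,pt .
\end{align*}
Each of the at most $\alpha\Delta$ neighbors in $W\setminus K$ has $\E Z_x\le pt$. With \eqref{eq:spread}, this gives
\[
\E\sum_xY_x\ge0.9\,pt\,(\Delta/2-2\alpha\Delta)\ge0.4\,pt\Delta,\qquad
\E\sum_xZ_x\le(0.03+3\alpha)\,pt\Delta\le0.1\,pt\Delta .
\]
The sets $S_x$ are independent. By Lemma~\ref{lem:chernoff}, we have $\sum_xY_x>0.2\,pt\Delta>\sum_xZ_x$ except with probability $2e^{-pt\Delta/30}=2e^{-t\lambda^5/3000}$. When this holds, $R_K$ has more supporters than $R$.

There are at most $2^{t\lambda^3}$ sets $T$ of size $t$. Hence $u$ errs with probability at most
\[
\sum_{t\ge1}2^{t\lambda^3+1}e^{-t\lambda^5/3000}=e^{-\Omega(\lambda^5)}.\qedhere
\]
\end{proof}

\section{Coloring Low-Degree Graphs}\label{sec:low}

\subsection{Defective Coloring}

In this subsection, edges have nonnegative costs known to both endpoints, and $W_v$ is the total cost at $v$. A \emph{labeling} gives each node a label known to its neighbors. It is \emph{proper} if adjacent labels differ. The two lemmas are the constructions of \cite{Lin92,Kuh09} and \cite{BEG18,GK21}, arranged to use few bits.

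\begin{lemma}\label{lem:relabel}
Given a proper $b$-bit labeling and a prime $p$, a labeling by $\F_p^2$ can be computed in $\lceil\log p\rceil$ rounds such that the edges at $v$ with equal new labels cost at most $(b/p)W_v$. In particular, with unit costs, the new labeling is proper if $p$ exceeds $b$ times the maximum degree.
\end{lemma}

\begin{proof}
Read the bits of the label of $v$ as the coefficients of a polynomial $f_v$ over $\F_p$. The polynomials of adjacent nodes agree at fewer than $b$ points. By averaging, there is a point $a$ such that the edges $uv$ with $f_u(a)=f_v(a)$ cost at most $(b/p)W_v$. Node $v$ announces $a$ and takes the label $(a,f_v(a))$.
\end{proof}

\begin{lemma}\label{lem:defective}
Given a proper $\mu$-bit labeling, in $O(\mu)$ rounds the nodes can be split into $O(\mu)$ classes, known to neighbors, such that in every connected component the edges inside classes carry at most a $3/\mu$ fraction of the cost.
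\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:relabel} with a prime in $(\mu^2,2\mu^2]$, and discard the edges with equal new labels. They carry at most a $1/\mu$ fraction of the cost. Take a prime $p\in(7\mu,14\mu]$. Map the at most $4\mu^4$ new labels injectively to monic polynomials of degree $4$ over $\F_p$, and let $g_v$ be the polynomial of $v$.

Run one round for each $i\in\F_p$. In round $i$, an unsettled node $v$ proposes the class $g_v(i)$. A remaining edge $uv$ \emph{blocks} $v$ if $u$ proposes that class in this round or has already settled in it. Node $v$ settles if its blocking edges cost at most $W_v/\mu$. Neighbors can compute the proposals, so $v$ sends only the bit saying whether it settled.

An edge blocks $v$ in at most $3+4=7$ rounds. Since $p>7\mu$, every node settles. Charge each remaining edge inside a class to an endpoint that settled last. The total charge in a component is at most $\sum_vW_v/\mu$, which is a $2/\mu$ fraction of its cost.
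\end{proof}

\subsection{Rounding with One Bit}

\begin{lemma}\label{lem:det}
Let $\mu\ge2$. Suppose a graph has a proper $\mu$-bit labeling and components of at most $n'\ge2$ nodes. Suppose each node has a list of $\mu$-bit colors that is longer than its degree. Then a proper list coloring can be computed deterministically in $O(\mu^2\log n')$ one-bit broadcast rounds.
\end{lemma}

\begin{proof}
We color a constant fraction of every component in $O(\mu^2)$ rounds, in such a way that neighbors learn the adopted colors. Deleting the colored nodes, and their colors from adjacent lists, preserves the hypotheses. So $O(\log n')$ repetitions suffice.

Write colors in base $\mu$ with $h=\lceil\mu/\log\mu\rceil$ digits. The nodes choose one digit per \emph{level}. Let $P_v\ne\emptyset$ be the set of list colors that extend the digits chosen by $v$. An edge is \emph{alive} if its endpoints have chosen the same digits. Each node maintains a weight $w_v\ge1/|P_v|$ known to its neighbors. For a component $X$, let
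\[
\Phi=\sum_{uv\text{ alive in }X}(w_u+w_v).
\]
Initially $v$ announces its list size and sets $w_v=1/|P_v|$, so $\Phi\le|X|$.

\emph{Tokens.} Let $r=\lceil2\log\mu\rceil$ and $M=2^r\ge\mu^2$. At the start of a level, let $P_v^j\subseteq P_v$ consist of the colors with next digit $j$. Node $v$ picks integers
\[
0\le t_v(j)\le(1+1/\mu)\,M\,|P_v^j|/|P_v|\qquad\text{with}\qquad\sum_jt_v(j)=M .
\]
They exist because rounding the $\mu$ upper bounds down loses less than $\mu\le M/\mu$ in total. Node $v$ announces them in $O(\mu r)$ rounds. They define a sorted sequence of $M$ \emph{tokens}, of which $t_v(j)$ equal $j$. When $t_v(j)>0$, every neighbor can compute
\[
w_v(j)=(1+1/\mu)\,w_v\,M/t_v(j)\ \ge\ 1/|P_v^j| .
\]
Let $x_v(j)$ be the fraction of the current tokens of $v$ that equal $j$. Give an alive edge $uv$ the cost
\[
\sum_jx_u(j)\,x_v(j)\,\big(w_u(j)+w_v(j)\big),
\]
summed over the digits present at both endpoints. At the start of the level, $x_v(j)w_v(j)=(1+1/\mu)w_v$. So the total cost in $X$ is at most $(1+1/\mu)\Phi$.

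\emph{Halving.} Repeat the following $r$ times. Apply Lemma~\ref{lem:defective} to the alive edges with their current costs, and then process the classes one per round. On its turn, a node keeps either its odd-numbered or its even-numbered tokens. It takes the option with the smaller current cost on its alive edges to other classes, and announces the choice with one bit.

The vector $x_v$ is the average of the two options, and the cost of an edge is linear in $x_v$. Nodes that act together share no edge between classes. So the total cost between classes does not increase. Either option at most doubles each $x_v(j)$, so the cost inside classes at most quadruples. One halving therefore takes $O(\mu)$ rounds and multiplies the cost by at most $1+9/\mu$.

After $r$ halvings, $v$ holds one token $j$. It chooses digit $j$ and sets $w_v$ to $w_v(j)$. The total cost is now the new value of $\Phi$. As $hr=O(\mu)$, all levels together take $O(\mu^2)$ rounds, and at the end
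\[
\Phi\le(1+1/\mu)^h(1+9/\mu)^{hr}|X|\le\kappa|X|
\]
for an absolute integer constant $\kappa$.

\emph{Adopting colors.} Each $P_v$ is now a single color, so $w_v\ge1$, and the alive edges are exactly the conflicts. At least half the nodes of $X$ thus have at most $2\kappa$ conflicts, and they announce this. On the conflict graph of these nodes, Lemma~\ref{lem:relabel} with a prime in $(2\kappa\mu,4\kappa\mu]$ gives a proper labeling with $O(\mu^2)$ labels. Build a maximal independent set greedily, one label per round. It has at least $|X|/(4\kappa+2)$ nodes, and they adopt their colors.
\end{proof}

\subsection{Shattering}

\begin{lemma}\label{lem:low}
If $\Delta<\lambda^{63}$, the graph can be $(\Delta+1)$-colored w.h.p.\ in $O(\log^3\lambda)$ one-bit broadcast rounds with tags.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:relabel} to the names, with a prime in $(\lambda\Delta,2\lambda\Delta]$. This gives a proper labeling with $O(\log\lambda)$ bits.

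We next shatter the graph as in \cite{BEPS16}. In a trial, each uncolored node, with probability $1/2$, announces a uniform color of its palette. It keeps the color if no neighbor announced it, and reports the outcome. Run $\tau=O(\log\lambda)$ trials, where $(3/4)^\tau\le1/(2e\Delta^3)$. This takes $O(\log^2\lambda)$ rounds.

Given any history, an uncolored $v$ succeeds with probability at least $1/4$, and this depends only on fresh choices in $N[v]$. So $\lambda$ nodes at pairwise graph distance at least $3$ all stay uncolored with probability at most $(3/4)^{\tau\lambda}$.

An uncolored component with at least $\lambda(\Delta^2+1)$ nodes contains such a set that is connected in $G^3$. Indeed, one can repeatedly add a node of the component at graph distance exactly $3$ from those chosen. Since $G^3$ has maximum degree at most $\Delta^3$, it has at most $n(e\Delta^3)^\lambda$ connected sets of size $\lambda$. Thus, except with probability $n2^{-\lambda}$, all uncolored components have $\lambda^{O(1)}$ nodes. Apply Lemma~\ref{lem:det} to them, with the palettes as lists and $\mu=O(\log\lambda)$.
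\end{proof}

\section{Coloring without Tags}\label{sec:models}

\begin{proof}[Proof of Theorem~\ref{thm:bcc}]
For (a), the tag of the node with identifier $i$ is the $i$-th block of the shared random string.

For (b), we use Newman's argument \cite{New91}. Let $\delta=n^{-c_0}$ bound the failure probability in Theorem~\ref{thm:main}. Sample $M$ independent assignments of tags to all $n$ nodes, where $M$ is the least power of two above $3n^2/\delta$. For a fixed graph, more than $2\delta M$ assignments fail with probability at most $e^{-n^2}$, by Lemma~\ref{lem:chernoff}. There are fewer than $2^{n^2}$ graphs, so some list of $M$ assignments is good for all of them. All nodes compute the first such list.

In one round, each node broadcasts a private random bit. The first $\log M=O(\log n)$ of these $n$ bits select an assignment, which is then known to everyone. The nodes run the algorithm of Theorem~\ref{thm:main}.
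\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anon}]
Each node draws its tag and broadcasts it in $O(1+\log n/B)$ rounds. Theorem~\ref{thm:main} then gives the upper bounds.

For the lower bound, consider a $T$-round algorithm on a graph with an isolated edge $uv$. Given the coins of a node of degree one, run it so that in each round it receives the message it sends. Call its messages together with its output color its \emph{type}. There are at most $2^{TB}(\Delta+1)$ types. The types of $u$ and $v$ are independent and identically distributed, so they coincide with probability at least $2^{-TB}/(\Delta+1)$.

If they coincide, induction on the rounds shows that the real execution agrees with these runs, and both nodes output the same color. Failure probability at most $1/n$ therefore requires $TB\ge\log(n/(\Delta+1))$. This is $\Omega(\log n)$ when $\Delta\le n^{0.99}$.
\end{proof}

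\begin{thebibliography}{KOSS06}\small

\bibitem[ACK19]{ACK19} S. Assadi, Y. Chen, S. Khanna. Sublinear algorithms for $(\Delta+1)$ vertex coloring. SODA 2019.

\bibitem[BBD+26]{BBD26} A. Balliu, S. Brandt, F. d'Amore, K. Kashyap, F. Kuhn, Y. Maus, D. Olivetti, G. Schmid, J. Suomela. A lower bound for distributed vertex coloring. arXiv:2612.21181, 2026.

\bibitem[BEG18]{BEG18} L. Barenboim, M. Elkin, U. Goldenberg. Locally-iterative distributed $(\Delta+1)$-coloring below Szegedy--Vishwanathan barrier, and applications to self-stabilization and to restricted-bandwidth models. PODC 2018.

\bibitem[BEPS16]{BEPS16} L. Barenboim, M. Elkin, S. Pettie, J. Schneider. The locality of distributed symmetry breaking. \emph{J. ACM} 63(3), 2016.

\bibitem[BKM20]{BKM20} P. Bamberger, F. Kuhn, Y. Maus. Efficient deterministic distributed coloring with small bandwidth. PODC 2020.

\bibitem[CLP20]{CLP20} Y.-J. Chang, W. Li, S. Pettie. Distributed $(\Delta+1)$-coloring via ultrafast graph shattering. \emph{SIAM J. Comput.} 49(3), 2020.

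\bibitem[DKO14]{DKO14} A. Drucker, F. Kuhn, R. Oshman. On the power of the congested clique model. PODC 2014.

\bibitem[Doe20]{Doe20} B. Doerr. Probabilistic tools for the analysis of randomized optimization heuristics. In \emph{Theory of Evolutionary Computation}, Springer, 2020.

\bibitem[EPS15]{EPS15} M. Elkin, S. Pettie, H.-H. Su. $(2\Delta-1)$-edge-coloring is much easier than maximal matching in the distributed setting. SODA 2015.

\bibitem[FGH+23]{FGH23} M. Flin, M. Ghaffari, M. M. Halld\'orsson, F. Kuhn, A. Nolin. Coloring fast with broadcasts. SPAA 2023. arXiv:2304.09844.

\bibitem[FGH+24]{FGH24} M. Flin, M. Ghaffari, M. M. Halld\'orsson, F. Kuhn, A. Nolin. A distributed palette sparsification theorem. SODA 2024.

\bibitem[FM24]{FM24} M. Flin, P. Mittal. $(\Delta+1)$ vertex coloring in $O(n)$ communication. PODC 2024.

\bibitem[GG24]{GG24} M. Ghaffari, C. Grunau. Near-optimal deterministic network decomposition and ruling set, and improved MIS. FOCS 2024.

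\bibitem[GK21]{GK21} M. Ghaffari, F. Kuhn. Deterministic distributed vertex coloring: simpler, faster, and without network decomposition. FOCS 2021.

\bibitem[HJ26]{HJ26} M. M. Halld\'orsson, A. Janfaza. Fast distributed $(\Delta+1)$-coloring with near-linear total communication. arXiv:2612.37184, 2026.

\bibitem[HNT22]{HNT22} M. M. Halld\'orsson, A. Nolin, T. Tonoyan. Overcoming congestion in distributed coloring. PODC 2022.

\bibitem[HSS18]{HSS18} D. G. Harris, J. Schneider, H.-H. Su. Distributed $(\Delta+1)$-coloring in sublogarithmic rounds. \emph{J. ACM} 65, 2018.

\bibitem[Joh99]{Joh99} \"O. Johansson. Simple distributed $\Delta+1$-coloring of graphs. \emph{Inf. Process. Lett.} 70(5), 1999.

\bibitem[KOR00]{KOR00} E. Kushilevitz, R. Ostrovsky, Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. \emph{SIAM J. Comput.} 30(2), 2000.

\bibitem[KOSS06]{KOSS06} K. Kothapalli, M. Onus, C. Scheideler, C. Schindelhauer. Distributed coloring in $\tilde O(\sqrt{\log n})$ bit rounds. IPDPS 2006.

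\bibitem[Kuh09]{Kuh09} F. Kuhn. Weak graph colorings: distributed algorithms and applications. SPAA 2009.

\bibitem[Kuh20]{Kuh20} F. Kuhn. Faster deterministic distributed coloring through recursive list coloring. SODA 2020.

\bibitem[Lin92]{Lin92} N. Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.} 21(1), 1992.

\bibitem[MTZ03]{MTZ03} Y. Minsky, A. Trachtenberg, R. Zippel. Set reconciliation with nearly optimal communication complexity. \emph{IEEE Trans. Inf. Theory} 49(9), 2003.

\bibitem[New91]{New91} I. Newman. Private vs.\ common random bits in communication complexity. \emph{Inf. Process. Lett.} 39(2), 1991.

\bibitem[PPPR21]{PPPR21} S. Pai, G. Pandurangan, S. V. Pemmaraju, P. Robinson. Can we break symmetry with $o(m)$ communication? PODC 2021.

\bibitem[Ree98]{Ree98} B. Reed. $\omega$, $\Delta$, and $\chi$. \emph{J. Graph Theory} 27(4), 1998.

\end{thebibliography}
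\end{document}
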